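\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\Pv}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf Decomposing Triple-Differences Regression in Incomplete Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a complete, equally weighted panel, the triple-differences regression (TDR) coefficient is a weighted average of $2\times2\times2$ comparisons (Strezhnev, 2023). Applied panels are often incomplete, and two missing cells can destroy this identity. This paper shows that the identity survives random missingness, even when almost all of the panel is missing, provided the fixed effects leave non-vanishing variation in the treatment. With high probability the coefficient is \emph{exactly} a convex average of the fully observed comparisons, and every weight is within a factor $1\pm\eps$ of an explicit value. The theorem allows random cell sizes, the loss of whole unit-stratum pairs or unit-periods, a small share of structural zeros, and any bounded treatment. Its data requirement is sharp up to logarithmic factors, and up to a constant in the leading cases. If each cell of an $n\times n\times n$ panel is observed with probability $p$, the decomposition holds when $p\ge C(\log n/n^3)^{1/7}$. When $p\le\frac12(\log n/n^3)^{1/7}$, the coefficient is not any function of the observed comparisons. An application gives the weight on invalid comparisons in gravity regressions with missing trade flows.
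\end{abstract}

\section{Introduction}

A triple-differences design subtracts a placebo difference-in-differences (DiD) from a primary one in order to remove a bias that the two share (Gruber, 1994; Olden and M{\o}en, 2022). With many units $s$, strata $r$ and periods $t$, the usual implementation is the triple-differences regression
\begin{equation}\label{eq:tdr}
Y_{srt}=\tau D_{srt}+\alpha_{sr}+\gamma_{st}+\delta_{rt}+\text{error}_{srt}.
\end{equation}
When $s$ is an exporter and $r$ an importer, this is also the log-linear gravity equation.

Strezhnev (2023, Theorem 3.2) writes the coefficient $\hat\tau$ as an average of $2\times2\times2$ comparisons, much as Goodman-Bacon (2021) writes the two-way fixed effects coefficient as an average of DiDs. Some of these comparisons use treated observations as controls or placebos. Their total weight measures how exposed the regression is to heterogeneous effects. The theorem requires a complete panel with equal weights, and Strezhnev leaves missing data as an open direction. The restriction matters: his trade application observes about a quarter of the possible dyad-years.

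Missing data do more than change the weights. Proposition~\ref{prop:examples} gives a panel with two missing cells in which $\hat\tau$ is not a linear combination of the observed $2\times2\times2$ estimators. The question is therefore whether an incomplete panel has a decomposition at all.

This paper answers that question for random missingness. Theorem~\ref{thm:main} shows that an exact decomposition with positive weights exists once the expected number of observed comparisons through a cell, and of their lower-dimensional faces, is logarithmic in the size of the panel. A squared logarithm is used when several kinds of random missingness are combined. The weights are nearly those of the complete panel, restricted to the comparisons that remain, and the complete-panel identity is a special case. Theorem~\ref{thm:converse} is a converse. For cells missing independently from an $n\times n\times n$ panel, the two theorems place the threshold for the observation probability at $(\log n/n^3)^{1/7}$, up to a constant factor. At this density almost every fully observed DiD lacks a fully observed placebo in any other stratum. The rare DiDs that have one still account for the whole estimate.

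Work since Strezhnev (2023) has taken other directions. Ortiz-Villavicencio and Sant'Anna (2025) develop doubly robust estimators, Zhang, Qin and Xu (2026) study interaction regressions and imputation, and Nagengast and Yotov (2025) bring heterogeneity-robust estimation to gravity models. Hsieh (2026) expresses event-study coefficients as signed combinations of cohort effects, in a framework that permits unbalanced panels. Such representations, like that of de Chaisemartin and D'Haultf{\oe}uille (2020), place weights on treatment effects rather than on comparisons. On the algebraic side, every least squares estimate is an average of exact fits to subsets of the data (Jacobi, 1841), but those subsets need not be $2\times2\times2$ tables. Even in two-way designs the basic contrasts are cycles of arbitrary length (see Halkiewicz, 2026). I know of no earlier result showing when the $2\times2\times2$ comparisons suffice for TDR under random missingness.

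The proof borrows two ideas. Starting from uniform weights and repairing them by local moves comes from the theory of fractional clique decompositions (Barber et al., 2017). Mahabaduge and Simkin (2025) use that approach in random graphs; see also Joos and Smith (2026), and Tran (2026), who finds the threshold there up to a constant. Bounding a Neumann series entry by entry through high moments comes from matrix completion (Cand\`es and Tao, 2010). No theorem from those papers is used. The present problem differs because comparisons are signed, only those in which treatment varies are available, and the target is a random regression residual lying in a random subspace.

Section~\ref{sec:setup} defines the comparisons and the observation process. Section~\ref{sec:decomp} states the decomposition and its converse. Section~\ref{sec:gravity} treats gravity models, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

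\section{Defining the comparisons and the observation process}\label{sec:setup}

There are $S$ units, $R$ strata and $T$ periods, each at least two. A \emph{cell} is a triple $x=(x_1,x_2,x_3)=(s,r,t)$, and $N=SRT$ is the number of cells. The treatment $D(x)\in[0,1]$ is held fixed. It need not be binary or staggered, and it may be given any value in $[0,1]$ at cells that cannot exist. The estimator $\hat\tau$ is the weighted least squares coefficient in \eqref{eq:tdr} with weights $W(x)\ge0$. A cell is \emph{observed} if $W(x)>0$. Write $\mathcal F$ for the space of arrays $\alpha_{sr}+\gamma_{st}+\delta_{rt}$. The coefficient is \emph{defined} if $D$ does not agree with a member of $\mathcal F$ on the observed cells.

For cells $x,y$ and $A\subseteq\{1,2,3\}$, let $x^A$ be the cell that takes its coordinates in $A$ from $y$ and its other coordinates from $x$. For an array $f$, put
\[
\Delta f(x,y)=\sum_{A\subseteq\{1,2,3\}}(-1)^{|A|}f(x^A).
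\]
This vanishes if $x$ and $y$ share a coordinate, or if $f\in\mathcal F$.

\begin{definition}[Comparisons]
A comparison is a set of eight cells $c=\{s,s'\}\times\{r,r'\}\times\{t,t'\}$. Fix opposite corners $x,y$ of $c$ and write $\Delta_cf=\Delta f(x,y)$. The comparison is observed if all its cells are. It is informative if $\Delta_cD\ne0$, and its estimator is then $\hat\tau_c=\Delta_cY/\Delta_cD$. For binary $D$, it is valid if exactly one of its cells is treated. Other informative comparisons are invalid.
\end{definition}

In Strezhnev's terms, a valid comparison pairs a valid primary DiD with a valid placebo.

Data can be lost or reweighted at four \emph{levels} $B\in\{12,13,23,123\}$, regarded as subsets of $\{1,2,3\}$. These are unit-stratum pairs, unit-periods, stratum-periods and single cells. A \emph{site} is a pair $v=(B,x_B)$, so every cell has four sites.

\begin{assumption}[Observation process]\label{a:weights}
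Up to a common scale,
\[
W(x)=\mu(x)U(x),\qquad \mu(x)=\mu_1(s)\mu_2(r)\mu_3(t),\qquad U(x)=U_{sr}U_{st}U_{rt}U_{srt}.
\]
The $\mu_j$ are fixed, strictly positive probability vectors. The factors $U_v$, one for each site, are independent. There are $p_B\in(0,1]$ such that every site $v$ of level $B$ has $0\le U_v\le2/p_B$ and $\E U_v\le2$.
\end{assumption}

A level is \emph{fixed} if all its factors are constants, and then I take $p_B=1$. Otherwise it is \emph{random}. The basic example is the \emph{Bernoulli model}: $\mu$ is uniform, each site of level $B$ is kept with probability $p_B$, and $U_v$ is $1/p_B$ if $v$ is kept and $0$ otherwise. Then $\hat\tau$ is ordinary least squares on the cells whose four sites are all kept. The assumption also covers observation probabilities that vary across cells, inverse probability weighting, and the individual-level regression whose weights are independent random group sizes $N_{sr}$.

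Two numbers summarize the process. The first measures the \emph{systematic} departure from product weights, averaged along the worst line:
\[
\beta=\max_{B}\ \max_{j\in B}\ \max_{x_{B\setminus j}}\ \sum_{x_j}\mu_j(x_j)\,\bigl|\E U_{(B,x_B)}-1\bigr|.
\]
One can take $\beta=0$ in the Bernoulli model, when observation probabilities have the form $a_sb_rc_t$, and under inverse probability weighting with known probabilities. Structural zeros contribute the share of a line that they occupy.

The second measures how much of the panel remains. Let $n_j=1/\max\mu_j$, so that $(n_1,n_2,n_3)=(S,R,T)$ for uniform $\mu$. Let $n_J=\prod_{j\in J}n_j$, and let $I$ be the union of the random levels. Put
\[
d_J=n_J\prod_Bp_B^{\,2^{|B\cap J|}-1},\qquad
d=\min_{\emptyset\ne J\subseteq I}d_J,\qquad
d'=\min_{j\in I}d_{\{j\}},
\]
with $d=d'=\infty$ if no level is random. A \emph{$J$-face} through $x$ is a set $\{x^A:A\subseteq J\}$ with $y_j\neq x_j$ for $j\in J$. In the Bernoulli model, $d_J$ is within a factor of eight of the expected number of fully observed $J$-faces through an observed cell. For example, if only single cells are lost and $S\ge R\ge T$, then
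\[
d=\min\{Tp,\ RTp^3,\ SRTp^7\}.
\]
If only unit-stratum pairs are lost, then $d=\min\{Sp,Rp,SRp^3\}$, which can be large even when $T=2$. Finally, let $\nu=1$ if at most one level is random and $\nu=2$ otherwise.

\section{Decomposing triple-differences regression with missing data}\label{sec:decomp}

The complete panel is the benchmark. Let $P_A$ average an array over the coordinates in $A$ using $\mu$, and let $M=\sum_A(-1)^{|A|}P_A$ be triple demeaning. The residual variance of treatment in the complete panel is
\[
\sigma^2=\sum_x\mu(x)\,(MD)(x)^2\le1 .
\]
I assume throughout that $\sigma>0$. For a comparison with opposite corners $x,y$, let $\mu_c=\mu(x)\mu(y)$.

\begin{lemma}[Complete panel]\label{lem:complete}
$\sigma^2=\sum_c\mu_c(\Delta_cD)^2$. If $W=\mu$, then $\hat\tau=\sigma^{-2}\sum_c\mu_c(\Delta_cD)^2\,\hat\tau_c$, where the sum is over informative comparisons.
\end{lemma}

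For uniform $\mu$ and staggered binary treatment this is Strezhnev's identity, with the terms for each comparison collected. His normalizing constant is $N^2\sigma^2$. For a class $\mathcal C$ of comparisons, write
\[
\pi(\mathcal C)=\sigma^{-2}\sum_{c\in\mathcal C}\mu_c(\Delta_cD)^2
\]
for its share in the complete panel.

The cells of a comparison have twenty distinct sites. Let $U_c$ be the product of their factors. It is positive exactly when $c$ is observed, and in the Bernoulli model it has the same value for all observed comparisons.

\begin{theorem}[Decomposition in incomplete panels]\label{thm:main}
There is an absolute constant $\kappa_0>0$ with the following property. Suppose that Assumption~\ref{a:weights} holds, $0<\eps<1$, and
\begin{equation}\label{eq:cond}
\beta+\frac{(\log N)^\nu}{d}\le\kappa_0\,(\eps\sigma^5)^{21}.
\end{equation}
Fix any class $\mathcal C$ of comparisons. With probability at least $1-N^{-4}$, the coefficient $\hat\tau$ is defined and there are numbers $\lambda_c\in[1-\eps,1+\eps]$ such that, simultaneously for every outcome array $Y$,
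\begin{equation}\label{eq:decomp}
\hat\tau=\frac{\sum_c\omega_c\,\hat\tau_c}{\sum_c\omega_c},\qquad
\omega_c=\lambda_c\,\mu_c\,U_c\,(\Delta_cD)^2 .
\end{equation}
The sums are over the observed informative comparisons. Moreover,
\begin{equation}\label{eq:share}
\left|\frac{\sum_{c\in\mathcal C}\omega_c}{\sum_c\omega_c}-\pi(\mathcal C)\right|\le3\eps .
\end{equation}
\end{theorem}

Equation \eqref{eq:decomp} has no remainder and places no condition on outcomes, which may be correlated with missingness. For fixed $\sigma$ and $\eps$, condition \eqref{eq:cond} asks only that $\beta$ be below a constant and that $d$ exceed a constant multiple of $(\log N)^\nu$. When $U\equiv1$ its left side is zero at every panel size, and the proof gives $\lambda_c=1$. This recovers Lemma~\ref{lem:complete}.

The proof begins with $\lambda_c=1$. The resulting average removes the fixed effects exactly, but its coefficient on each cell differs slightly from that of the regression. This error is spread over the observed informative comparisons, which leaves a new error, and the process is repeated. A moment bound shows that the errors shrink geometrically at every cell at once. The total correction to each weight is therefore small.

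The decomposition limits the damage from heterogeneous effects.

\begin{corollary}[Heterogeneous effects]\label{cor:causal}
Let $D$ be binary and let $\mathcal C$ be the class of invalid comparisons. Suppose that $\E[Y(x)\mid U]=\phi(x)+\tau_xD(x)$ on observed cells, with $\phi\in\mathcal F$, and that the effects $\tau_x$ lie in an interval of length $\ell$. On the event of Theorem~\ref{thm:main}, $\E[\hat\tau\mid U]$ is within $3\ell\,(\pi(\mathcal C)+3\eps)$ of a convex average of the effects at observed treated cells.
\end{corollary}

The next result shows that $d$ is the right measure of sparsity. Call the regression \emph{indecomposable} if $\hat\tau$ is defined and has a nonzero coefficient on a cell that lies in no observed comparison. Changing the outcome in that cell moves $\hat\tau$ and no observed triple difference. Thus $\hat\tau$ is not a function of those differences, linear or otherwise.

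\begin{theorem}[Converse]\label{thm:converse}
There is an absolute constant $C$ such that the following holds in the Bernoulli model whenever $d'\ge C\sigma^{-84}\log N$.
\begin{enumerate}
\item[(a)] The regression is indecomposable with probability at least $1-N^{-4}-50d/\sigma^2$.
\item[(b)] If $B$ is the only random level and $d\le\frac1{10}\log n_B$, it is indecomposable with probability at least $1-N^{-4}-C\sigma^{-4}n_B^{-1/10}(\log n_B)^2$.
\end{enumerate}
\end{theorem}

The condition on $d'$ ensures that the fixed effects are estimated from many observations. So the failure occurs while the regression itself is well behaved.

\begin{corollary}[Thresholds]\label{cor:threshold}
Fix $\sigma_0>0$ and $0<\eps<1$. Let $n\to\infty$ along any sequence of treatments with $\sigma\ge\sigma_0$. Consider either of two Bernoulli models:
\begin{enumerate}
\item[(a)] $S=R=T=n$, each cell is kept with probability $p$, and $p^*=(\log n/n^3)^{1/7}$;
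\item[(b)] $S=R=n$, $2\le T\le n$, each unit-stratum pair is kept with probability $p$, where $np/\log n\to\infty$, and $p^*=(\log n/n^2)^{1/3}$.
\end{enumerate}
If $p\ge C(\sigma_0,\eps)\,p^*$, then \eqref{eq:decomp} holds with probability tending to one. If $p\le p^*/2$, then with probability tending to one the regression is undefined or indecomposable.
\end{corollary}

The restriction on $\beta$ cannot be removed either. Part (a) below shows that the permitted size of $\beta$ must depend on $\sigma$. Part (b) shows that a restriction is needed even when $\sigma$ is fixed and nothing is missing.

\begin{proposition}[Systematic imbalance]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Let $S=R=T=n\ge3$ and treat only the cell $(1,1,n)$. Delete $(2,1,n)$ and $(3,2,1)$ and weight the other cells equally, so that $\beta=1/n$. Then $\hat\tau$ is defined but is not a linear combination of the observed $\hat\tau_c$.
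\item[(b)] There are arbitrarily large complete two-period panels, with binary staggered treatment, a fixed value of $\sigma$ under uniform $\mu$, and weights $N_{sr}$ of bounded ratio, in which $\hat\tau$ is not a convex average of the $\hat\tau_c$ with weights independent of $Y$.
\end{enumerate}
\end{proposition}

\section{Application: Gravity Models with Missing Trade Flows}\label{sec:gravity}

Take $n$ countries as both exporters and importers, with uniform $\mu$. Trade of a country with itself is not recorded, so $U_{sr}=0$ when $s=r$. Suppose that each other directed pair trades at all with probability $q$, and that a trading pair records a positive flow in each year with probability $p$, all independently. The log-linear regression drops the remaining cells. Assumption~\ref{a:weights} holds with $\beta=1/n$, and for $p<1$,
\[
d=\min\{npq,\ Tp,\ n^2p^3q^3,\ nTp^3q,\ n^2Tp^7q^3\}.
\]
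For $p=1$ this is replaced by $d=\min\{nq,n^2q^3\}$, or by $d=\infty$ if also $q=1$.

Let $D_{srt}$ indicate that $s$ and $r$ both belong to an organization such as the GATT/WTO in year $t$. Suppose that no country leaves, and let $m_t$ be the share of countries that are members. Define
\[
\Omega_{\rm val}=\sum_{t<t'}(m_{t'}^2-m_t^2)(1-m_{t'})^2,\qquad
\Omega_{\rm inv}=\sum_{t<t'}m_t^2\bigl[(1-m_t)^2-(1-m_{t'})^2\bigr].
\]

\begin{proposition}[Joint membership]\label{prop:gravity}
Here $\sigma^2=(\Omega_{\rm val}+\Omega_{\rm inv})/T^2$. Under \eqref{eq:cond}, with probability at least $1-N^{-4}$, the gravity coefficient is a convex average of observed comparisons, each involving four distinct countries. The weight on invalid comparisons is within $3\eps$ of $\Omega_{\rm inv}/(\Omega_{\rm val}+\Omega_{\rm inv})$.
\end{proposition}

Both $\sigma$ and the limiting invalid share depend only on the path of membership. If membership rises linearly from no countries to all of them, time reversal exchanges $\Omega_{\rm val}$ and $\Omega_{\rm inv}$, and half of the weight is invalid. Randomly missing flows leave that share essentially unchanged.

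\section{Discussion}\label{sec:discussion}

The interpretation of TDR as an average of $2\times2\times2$ comparisons does not require a complete panel. Under random missingness it holds exactly until the data are so sparse that some observations belong to no comparison. This boundary is located up to a constant when one level is random, and up to a factor $(\log N)^2$ in $d$ when several are.

The results have three limits. First, the constants and the exponent in \eqref{eq:cond} are not optimized. They establish the order of the threshold and will not certify a data set of ordinary size. Second, dependence in missingness enters only through the four levels of Assumption~\ref{a:weights}. Large-scale attrition, and dependence between the two directions of a trading pair, are not covered. Third, I have not determined the leading constant of the threshold.

\section*{References}
\begingroup
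\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barber, B., K\"uhn, D., Lo, A., Montgomery, R., and Osthus, D. (2017). Fractional clique decompositions of dense graphs and hypergraphs. \emph{Journal of Combinatorial Theory, Series B}, 127.

Cand\`es, E., and Tao, T. (2010). The power of convex relaxation: Near-optimal matrix completion. \emph{IEEE Transactions on Information Theory}, 56.

de Chaisemartin, C., and D'Haultf{\oe}uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review}, 110.

Efron, B., and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics}, 9.

Goodman-Bacon, A. (2021). Difference-in-differences with variation in treatment timing. \emph{Journal of Econometrics}, 225.

Gruber, J. (1994). The incidence of mandated maternity benefits. \emph{American Economic Review}, 84.

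Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56.

Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.

Jacobi, C. G. J. (1841). De formatione et proprietatibus determinantium. \emph{Journal f\"ur die reine und angewandte Mathematik}, 22.

Joos, F., and Smith, Z. (2026). Fractional clique decompositions in random hypergraphs. arXiv:2609.29943.

Loomis, L. H., and Whitney, H. (1949). An inequality related to the isoperimetric inequality. \emph{Bulletin of the American Mathematical Society}, 55.

Mahabaduge, G., and Simkin, M. (2025). On fractional triangle decompositions of random graphs. Preprint.

Nagengast, A. J., and Yotov, Y. V. (2025). Staggered difference-in-differences in gravity settings: Revisiting the effects of trade agreements. \emph{American Economic Journal: Applied Economics}, 17.

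Olden, A., and M{\o}en, J. (2022). The triple difference estimator. \emph{Econometrics Journal}, 25.

Ortiz-Villavicencio, M., and Sant'Anna, P. H. C. (2025). Better understanding triple differences estimators. arXiv:2505.09942.

Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14.

Strezhnev, A. (2023). Decomposing triple-differences regression under staggered adoption. arXiv:2307.02735.

Tran, T. (2026). The threshold for fractional clique decompositions of random hypergraphs, via matrix scaling. arXiv:2610.00924.

Zhang, J., Qin, T., and Xu, Y. (2026). Triple differences in political science: Effect modification, causal moderation, and negative control. arXiv:2612.34049.

\endgroup

\appendix
\section{Proofs}

Throughout, $\|\cdot\|$ is the maximum norm over all cells, $\langle f,g\rangle_W=\sum_xW(x)f(x)g(x)$ with $W=\mu U$, and $C$ is an absolute constant that may change from line to line. The symbol $\E$ is expectation over the factors $U_v$. The symbols $\Av$ and $\Pv$ refer to auxiliary indices drawn from the $\mu_j$, with $U$ held fixed.

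\subsection{Proof of Lemma~\ref{lem:complete}}

The operators $P_{\{j\}}$ are commuting $\mu$-orthogonal projections whose ranges sum to $\mathcal F$. Hence $M=\prod_j(\mathrm{Id}-P_{\{j\}})$ projects onto the orthogonal complement of $\mathcal F$. For independent $x,y\sim\mu$ we have $Mf(x)=\Av[\Delta f(x,y)\mid x]$. Exchanging $x_j$ with $y_j$ preserves their law and changes the sign of $\Delta f$. Also, each comparison arises from eight ordered pairs $(x,y)$. Therefore
\begin{equation}\label{eq:polar}
\langle Mf,g\rangle_\mu=\Av[\Delta f(x,y)\,g(x)]=\tfrac18\Av[\Delta f\,\Delta g]=\sum_c\mu_c\,\Delta_cf\,\Delta_cg .
\end{equation}
By the Frisch--Waugh--Lovell theorem, $\hat\tau=\langle MD,Y\rangle_\mu/\langle MD,D\rangle_\mu$, which gives the result. \qed

\medskip
Note for later use that $|\Delta D|\le4$ and so $\|MD\|\le4$.

\subsection{Products of random operators}

A \emph{table} $X$ consists of twelve independent indices $X_j^i\sim\mu_j$, with coordinates $j\in\{1,2,3\}$ and labels $i\in\{1,2,3,4\}$. A \emph{position} is an element $a\in\{1,2,3,4\}^3$. It holds the cell $X_a=(X_1^{a_1},X_2^{a_2},X_3^{a_3})$.

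The four \emph{slots} of $a$ are the pairs $(B,a_B)$. Slot $(B,a_B)$ is occupied by the site $(B,(X_a)_B)$. For sets $V,V'$ of positions, let $U[V]$ be the product of the factors occupying the slots of $V$, with each slot counted once. Let $U[V\mid V']$ be the product over slots of $V$ that are not slots of $V'$. Thus $U[a]=U(X_a)$ and $U[V\cup V']=U[V']\,U[V\mid V']$.

Let $\chi_V$ indicate that, in each coordinate $j\in I$, the distinct labels used by $V$ carry distinct indices. If $\chi_V=1$, distinct slots of $V$ at random levels are occupied by distinct sites.

A \emph{cube} is one of the $216$ arrays
\[
Q=(\mathbf e_{i_1}-\mathbf e_{i_1'})\otimes(\mathbf e_{i_2}-\mathbf e_{i_2'})\otimes(\mathbf e_{i_3}-\mathbf e_{i_3'}),\qquad i_j<i_j',
\]
on the positions. I also write $Q$ for its support, and put $Q\cdot f=\sum_aQ(a)f(X_a)$. Let $Q_0$ and $Q_1$ be the cubes on $\{1,2\}^3$ and $\{3,4\}^3$, and let $o=(1,1,1)$.

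An \emph{elementary operator} sends an array $f$ to
\begin{equation}\label{eq:elem}
x\longmapsto\Av\bigl[\psi(X)\,(Z-1)\,f(X_u)\mid X_a=x\bigr].
\end{equation}
Here $a,u$ are positions, possibly equal, and $\psi$ does not depend on $U$ and satisfies $|\psi|\le14/\sigma^2$. The factor $Z$ has one of two forms:
\[
Z=U[u\mid a]\quad\text{(\emph{short})},\qquad
Z=\chi_{Q\cup u}\,U[Q\cup u\mid a]\ \text{ for a cube }Q\ni a\quad\text{(\emph{long})}.
\]
An \emph{admissible operator} is a sum of at most $10^5$ elementary operators.

The product defining $Z$ has at most $16+4=20$ slots. Let $\Gamma$ be the set of sites at random levels that occupy them. Except when $\chi=0$, and hence $Z=0$, each site of $\Gamma$ occurs exactly once in the product. In the short case this is because the slots have different levels. Write $p_v=p_B$ for a site of level $B$.

\begin{lemma}[Overlaps]\label{lem:overlap}
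Let $O$ be a set of at most $h$ sites at random levels, where $1\le h^\nu\le d$. Put $\mathrm{cost}=\prod_{v\in\Gamma\cap O}p_v^{-1}$. Then for every $x$,
\[
\Av\bigl[\mathrm{cost}\cdot1\{\Gamma\cap O\ne\emptyset\}\mid X_a=x\bigr]\le Ch^\nu/d .
\]
In the short case the bound $Ch/d'$ holds under the sole condition $1\le h\le d'$.
\end{lemma}

\begin{proof}
For nonempty $A$ put $\rho_A=\prod_{B\supseteq A}p_B$, so that $d_J=n_J\prod_{\emptyset\ne A\subseteq J}\rho_A$. Let
\[
O_A=\{z_A:(B,z_B)\in O,\ B\supseteq A\}.
\]
Then $|O_A|\le h$, and $O_A$ is empty unless $A\subseteq I$.

Consider the long case, and let $y$ be the cell at the corner of $Q$ opposite to $a$. The slots of $Q$ that are not slots of $a$ correspond to pairs $(B,A)$ with $\emptyset\ne A\subseteq B$. Such a slot is occupied by $(B,(x^A)_B)$, and if this site is in $O$ then $y_A\in O_A$. These slots therefore contribute at most $\prod_{A\in\mathcal D}\rho_A^{-1}$ to the cost, where $\mathcal D=\{A\neq\emptyset:y_A\in O_A\}$. The family $\mathcal D$ is closed under taking nonempty subsets. For each possible nonempty value $\mathcal D_0$, I claim that
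\[
\Pi:=\Pv(\mathcal D=\mathcal D_0)\prod_{A\in\mathcal D_0}\rho_A^{-1}\le h^\nu/d .
\]
The maximal members of $\mathcal D_0$ are either pairwise disjoint or consist of two or three pairs.

If they are disjoint sets $J_1,\dots,J_k$, independence of the coordinates of $y$ gives $\Pi\le\prod_i(h/d_{J_i})\le h/d$.

If they are two or three pairs, then $I=\{1,2,3\}$ and at most $h^2$ values of $y$ qualify. So $\Pi\le h^2/d_{123}$, which proves the claim for $\nu=2$. If $\nu=1$, the only random level is $123$ and every $\rho_A$ equals $p=p_{123}$. Then $n_{123}p^3=\prod_jd_{\{j\}}\ge d^3$ and $n_{123}p^7\ge d$. Weighted geometric means give $n_{123}p^5\ge d^2$ and $n_{123}p^6\ge d^{3/2}$. With two pairs, $|\mathcal D_0|=5$ and $\Pi\le h^2/(n_{123}p^5)\le(h/d)^2$. With three pairs, use the inequality of Loomis and Whitney (1949): a set of triples whose three two-coordinate projections each have at most $h$ elements has at most $h^{3/2}$ elements. It gives $\Pi\le h^{3/2}/(n_{123}p^6)\le(h/d)^{3/2}$. The claim follows.

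It remains to treat slots of $u$ that are not slots of $Q$. Call $j$ \emph{fresh} if $Q$ does not use the label $u_j$ in coordinate $j$. The level of each remaining slot contains a fresh coordinate. Let $J'$ be the set of fresh $j$ with $(X_u)_j\in O_{\{j\}}$. A remaining slot occupied by a site of $O$ has a level that meets $J'$. So these slots contribute at most $\prod_{j\in J'}\rho_{\{j\}}^{-1}$ to the cost. The set $J'$ is independent of $y$, and
\[
\Pv(J'=J_0)\prod_{j\in J_0}\rho_{\{j\}}^{-1}\le(h/d')^{|J_0|}.
\]
If $\Gamma$ meets $O$, then $\mathcal D$ or $J'$ is nonempty. Sum over the boundedly many values of $(\mathcal D,J')$ and use $d'\ge d$. In the short case, only the last argument is needed, with $\{a\}$ in place of $Q$.
\end{proof}

\begin{lemma}[Geometric decay]\label{lem:words}
There is an absolute $\kappa_1>0$ with the following property. Fix at most twenty admissible operators, at most eight nonrandom arrays, and $0<\theta\le1/2$. Suppose that
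\[
\zeta:=\beta+(\log N)^\nu/d\le\kappa_1(\theta\sigma^2)^{21}.
\]
With probability at least $1-N^{-4}$,
\[
\|wf\|\le\theta^k\|f\|
\]
for every $k\ge1$, every product $w$ of $k$ of the operators, and every $f$ that is one of the arrays or the indicator of a cell. If only short operators are involved, $\zeta$ may be replaced by $\beta+(\log N)/d'$.
\end{lemma}

\begin{proof}
Let $K=\lceil\log N\rceil$. Fix $x$, $f$ and a product $w$ of length $k\le K$. Choose an even $q$ such that $m=qk$ lies in $[10K,12K]$.

Expand $(wf(x))^q$ into at most $10^{5m}$ terms by choosing an elementary summand at each occurrence of an operator. Each term is an average over $q$ paths of $k$ steps, all starting at $x$. A step draws a new table conditional on $X_a$ being the current cell, and then moves to $X_u$. List the $m$ steps path by path. The law of the tables does not involve $U$, so
\begin{equation}\label{eq:expand}
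\E(wf(x))^q\le(C\sigma^{-2})^m\|f\|^q\,\max\ \Av\Bigl|\E\prod_{i=1}^m(Z_i-1)\Bigr|,
\end{equation}
where the maximum is over the terms.

\emph{Classifying the steps.} Given the tables, let $O_i=\bigcup_{j<i}\Gamma_j$. Call step $i$ \emph{returning} if $\Gamma_i$ meets $O_i$, \emph{isolated} if $\Gamma_i$ meets no other $\Gamma_j$, and \emph{open} otherwise. The sets of open steps are pairwise disjoint. Each meets the set of a later step, which is returning. Since $|\Gamma_j|\le20$, there are at most twenty open steps for each returning step. Hence at least $m/21$ steps are isolated or returning.

\emph{Averaging over $U$.} The factor $Z_i$ of an isolated step is independent of all the other factors. For the other steps use
\[
|Z_i-1|\le\max(1,Z_i)\le2^{20}\prod_{v\in\Gamma_i}(1+U_v),\qquad
\E(1+U_v)^l\le3\,(3/p_v)^{l-1}\quad(l\ge1).
\]
Each occurrence of a site after its first thus costs $p_v^{-1}$, up to a constant. With $\mathrm{cost}_i=\prod_{v\in\Gamma_i\cap O_i}p_v^{-1}$, we obtain $|\E\prod_i(Z_i-1)|\le\prod_i\xi_i$, where
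\[
\xi_i=\begin{cases}
|\E Z_i-1|&\text{if $i$ is isolated},\\
C\,\mathrm{cost}_i\,1\{\Gamma_i\cap O_i\ne\emptyset\}&\text{if $i$ is returning},\\
C&\text{if $i$ is open}.
\end{cases}
\]

\emph{Averaging over the tables.} Bound this product by its sum over all $3^m$ assignments of the three types to the steps. For a fixed assignment, $\xi_i$ depends only on the first $i$ tables. I show that its conditional mean, given the earlier tables, is at most $C\zeta$ in the first two cases.

For a returning step this is Lemma~\ref{lem:overlap} with $h=20m\le C\log N$. Its condition on $h$ holds when $\kappa_1$ is small.

For an isolated long step, $Q\cup u$ uses at most three labels in each coordinate, and $n_j\ge d$ for $j\in I$. So $\chi=0$ has probability at most $9/d$, and on that event $\xi_i=1$. When $\chi=1$, and always for a short step, $\E Z_i$ is the product of the means in its slots. Then $|\E Z_i-1|\le2^{19}\sum_{\text{slots}}|\E U_v-1|$. None of these slots belongs to $a$, so each involves an index that is not conditioned on. Averaging over that index bounds its term by $\beta$.

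Averaging the tables from last to first, \eqref{eq:expand} becomes
\[
\E(wf(x))^q\le\bigl(C\sigma^{-2}\zeta^{1/21}\bigr)^m\|f\|^q\le(\theta/e^2)^m\|f\|^q
\]
for small $\kappa_1$. In the short case the same bounds hold with the smaller value of $\zeta$.

\emph{Conclusion.} By Markov's inequality, $|wf(x)|>(\theta/e)^k\|f\|$ has probability at most $e^{-m}\le e^{-10K}$. There are at most $2\cdot20^K\le2e^{3K}$ products of length at most $K$, at most $e^K$ cells, and at most $N+8\le2e^K$ arrays. So with probability at least $1-4e^{-5K}\ge1-N^{-4}$, none of these events occurs. In that case every matrix entry of a product of length $K$ is at most $(\theta/e)^K$ in absolute value. Its operator norm for $\|\cdot\|$ is then at most $N(\theta/e)^K\le\theta^K$. Splitting a longer product into blocks of length $K$ and a final shorter block completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

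Put $\theta=\kappa_2\eps\sigma^3$, where $\kappa_2\le1/40$ is a small absolute constant, and let $\kappa_0=\kappa_1\kappa_2^{21}$. The proof defines twelve admissible operators: seven operators $G_A$, and $G$, $L$, $H$, $L_{\mathcal C}$, $L_{\rm all}$. It uses five nonrandom arrays: $\one$, $MD$, the pointwise product $D\,MD$, $f_{\mathcal C}$ and $f_{\rm all}$. By \eqref{eq:cond}, Lemma~\ref{lem:words} applies to them. Work on the event that it provides.

Let
\[
\mathcal K=\{b:\langle b,\phi\rangle_W=0\ \text{for all }\phi\in\mathcal F\}=\{b:P_{\{j\}}(Ub)=0\ \text{for }j=1,2,3\}.
\]

\paragraph{Step 1: the regression residual.}
Let $\tilde D=D-\phi$, where $\phi\in\mathcal F$ is a weighted least squares fit to $D$. Then $\tilde D\in\mathcal K$. Define
\[
\hat P_Af(x)=\Av_{y\sim\mu}\Bigl[f(x^A)\prod_{B:\,B\cap A\ne\emptyset}U_{(B,(x^A)_B)}\Bigr].
\]
The fit can be chosen so that $\hat P_A\tilde D=0$ at every cell, for every nonempty $A$.

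If $|A|\ge2$, every level meets $A$, so $\hat P_A\tilde D=P_A(U\tilde D)=0$. If $A=\{3\}$, the normal equations give $U_{sr}\hat P_{\{3\}}\tilde D=0$. Wherever $U_{sr}=0$, change $\alpha_{sr}$ so that $\hat P_{\{3\}}\tilde D$ vanishes on the line $(s,r,\cdot)$. No change is needed if all the weights in that average are zero. This affects no observed cell. It does not affect $\hat P_{\{1\}}\tilde D$ or $\hat P_{\{2\}}\tilde D$, because both multiply the cells of this line by $U_{sr}=0$. The other two singletons are handled in the same way.

For $A\neq\emptyset$, the operator $G_A=\hat P_A-P_A$ is short and elementary: take $\psi=1$, $a=o$, and let $u$ have label $2$ on $A$ and label $1$ elsewhere. Put $G=\sum_{A\ne\emptyset}(-1)^{|A|}G_A$. Then
\[
MD=M\tilde D=\tilde D+\sum_{A\ne\emptyset}(-1)^{|A|}P_A\tilde D=\tilde D-G\tilde D .
\]
Lemma~\ref{lem:words} gives $G^k\to0$, and therefore
\begin{equation}\label{eq:resid}
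\tilde D=MD+\sum_{k\ge1}G^kMD,\qquad\|\tilde D-MD\|\le8\theta .
\end{equation}
It also gives $\hat P_A\one\le2$ for every $A$. Since $\hat P_{123}f$ is the constant $\langle f,\one\rangle_W$,
\begin{equation}\label{eq:denom}
\langle\tilde D,\tilde D\rangle_W=\langle\tilde D,D\rangle_W\ge\hat P_{123}(D\,MD)-16\theta\ge\sigma^2-20\theta\ge\sigma^2/2 .
\end{equation}
Thus $\hat\tau$ is defined and equals $\langle\tilde D,Y\rangle_W/\langle\tilde D,D\rangle_W$. This step used only short operators and the bound $\theta\le\sigma^2/40$.

\paragraph{Step 2: the uncorrected average.}
Put
\[
D^*(x)=\Av\bigl[(Q_0\cdot D)\,\chi_{Q_0}U[Q_0\mid o]\ \big|\ X_o=x\bigr].
\]
The factor $\chi_{Q_0}U[Q_0]$ is unchanged when labels $1$ and $2$ are exchanged in any coordinate. The argument for \eqref{eq:polar} therefore gives
\begin{equation}\label{eq:naive}
\langle D^*,f\rangle_W=\sum_c\mu_cU_c\,\Delta_cD\,\Delta_cf\qquad\text{for all }f.
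\end{equation}
In particular $D^*\in\mathcal K$. Moreover $D^*=MD+L\one$, where $L$ is the long elementary operator with $Q=Q_0$, $a=u=o$ and $\psi=Q_0\cdot D$.

\paragraph{Step 3: writing any cube through informative ones.}
I claim that if $|Q_1\cdot D|\ge2\sigma$, then $Q_0$ is a signed sum of at most $27$ cubes $Q$, each with $|Q\cdot D|\ge\sigma/4$.

Let $\Lambda$ be a linear functional on $\mathbb R^4$ with $|\Lambda(\mathbf e_3-\mathbf e_4)|\ge z$. For $i=1,2$ choose $i^*\in\{3,4\}$ with $|\Lambda(\mathbf e_i-\mathbf e_{i^*})|\ge z/2$. In the identity
\[
\mathbf e_1-\mathbf e_2=(\mathbf e_1-\mathbf e_{1^*})+(\mathbf e_{1^*}-\mathbf e_{2^*})+(\mathbf e_{2^*}-\mathbf e_2),
\]
every nonzero term has $|\Lambda|\ge z/2$. Write $\mathbf g=\mathbf e_3-\mathbf e_4$. Split the first factor of $Q_0$ using $\Lambda(\mathbf v)=(\mathbf v\otimes\mathbf g\otimes\mathbf g)\cdot D$. For each resulting term $\mathbf v_1$, split the second factor using $(\mathbf v_1\otimes\mathbf v\otimes\mathbf g)\cdot D$. For each resulting pair $\mathbf v_1,\mathbf v_2$, split the third factor using $(\mathbf v_1\otimes\mathbf v_2\otimes\mathbf v)\cdot D$. The lower bound is halved three times, which proves the claim.

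Let $\eta=\Pv(|Q_1\cdot D|\ge2\sigma)$. By \eqref{eq:polar}, $8\sigma^2=\Av(Q_1\cdot D)^2\le4\sigma^2+16\eta$, so $\eta\ge\sigma^2/4$. Divide the coefficients in the claim by $\eta$, and set them to zero when $|Q_1\cdot D|<2\sigma$. This gives functions $k_Q(X)$, not depending on $U$, with
\begin{equation}\label{eq:route}
\sum_Qk_QQ=\frac{1\{|Q_1\cdot D|\ge2\sigma\}}{\eta}\,Q_0,\qquad
|k_Q|\le\frac{108}{\sigma^2},\qquad
k_Q=0\ \text{ if }|Q\cdot D|<\frac\sigma4 .
\end{equation}

\paragraph{Step 4: one round of correction.}
For arrays $b$ and $f$ define
\[
\Phi_b(f)=\frac18\sum_Q\sum_{u\in Q_0}Q_0(u)\,\Av\bigl[k_Q\,\chi_{Q\cup u}\,U[Q\cup u]\,b(X_u)\,(Q\cdot f)\bigr].
\]
I evaluate this in two ways.

First, condition on the six indices of $Q$. If two of them in the same coordinate coincide, then $Q\cdot f=0$. Otherwise they form a comparison $c$, with $Q\cdot f=\pm\Delta_cf$ and $U[Q]=U_c$. Each comparison arises with probability $8\mu_c$. The conditional mean of $U[u\mid Q]$ is a value of $\hat P_A\one$, where $A$ is the set of fresh coordinates of $u$, so it is at most $2$. With \eqref{eq:route}, this shows that there are numbers $g_c(b)$, not depending on $f$, such that
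\begin{equation}\label{eq:first}
\Phi_b(f)=\sum_c\mu_cU_c\,g_c(b)\,\Delta_cf,\qquad
|g_c(b)|\le C\sigma^{-2}\|b\|,\qquad
g_c(b)=0\ \text{ if }|\Delta_cD|<\frac\sigma4 .
\end{equation}

Second, define
\[
Hb(x)=\frac18\sum_Q\sum_{u\in Q_0}\sum_{a\in Q}Q_0(u)Q(a)\,
\Av\Bigl[k_Q\bigl(\chi_{Q\cup u}U[Q\cup u\mid a]-U[u\mid a]\bigr)b(X_u)\Bigm|X_a=x\Bigr].
\]
Each of the $216\cdot64$ summands is a long elementary operator minus a short one, with $|\psi|\le108/(8\sigma^2)$. So $H$ is admissible. Expanding $Q\cdot f$ and factoring out $U[a]$ gives
\[
\Phi_b(f)-\langle Hb,f\rangle_W=\frac18\sum_{u\in Q_0}\sum_aQ_0(u)\,
\Av\Bigl[\Bigl(\sum_Qk_QQ(a)\Bigr)U[a\cup u]\,b(X_u)f(X_a)\Bigr].
\]
By \eqref{eq:route}, only $a\in Q_0$ contributes. The indicator in \eqref{eq:route} involves only labels $3$ and $4$, while the other factors now involve only labels $1$ and $2$. It therefore averages to $\eta$, and the right side equals
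\[
\frac18\sum_{a,u\in Q_0}Q_0(a)Q_0(u)\,\Av\bigl[U(X_u)b(X_u)\cdot U[a\mid u]f(X_a)\bigr].
\]
Suppose that $b\in\mathcal K$. If $a\ne u$, choose $j$ with $a_j\ne u_j$. The factor $U[a\mid u]f(X_a)$ does not involve $X_j^{u_j}$. Averaging over that index gives $P_{\{j\}}(Ub)=0$, so the term vanishes. Each of the eight terms with $a=u$ equals $\langle b,f\rangle_W$. Hence
\begin{equation}\label{eq:second}
\Phi_b(f)=\langle b+Hb,f\rangle_W\qquad\text{for all }b\in\mathcal K\text{ and all }f.
\end{equation}
Since $\Phi_b$ vanishes on $\mathcal F$, this also shows that $H\mathcal K\subseteq\mathcal K$.

\paragraph{Step 5: iterating the correction.}
By Steps 1 and 2, the array $\tilde D-D^*=\sum_{k\ge1}G^kMD-L\one$ lies in $\mathcal K$. Put
\[
b=\sum_{i\ge0}(-H)^i(\tilde D-D^*).
\]
By Lemma~\ref{lem:words} the series converges, and
\[
\|b\|\le\sum_{i\ge0}\Bigl(\sum_{k\ge1}4\theta^{i+k}+\theta^{i+1}\Bigr)\le18\theta .
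\]
Also $b\in\mathcal K$ and $b+Hb=\tilde D-D^*$. Combining \eqref{eq:naive}, \eqref{eq:first} and \eqref{eq:second},
\[
\langle\tilde D,f\rangle_W=\sum_c\mu_cU_c\bigl(\Delta_cD+g_c(b)\bigr)\Delta_cf\qquad\text{for all }f.
\]
Unobserved and uninformative comparisons contribute nothing. For the rest, put $\lambda_c=1+g_c(b)/\Delta_cD$. By \eqref{eq:first}, $|\lambda_c-1|\le C\theta\sigma^{-3}\le\eps$ when $\kappa_2$ is small. Taking $f=Y$ and $f=D$ and dividing proves \eqref{eq:decomp}.

\paragraph{Step 6: the share of a class.}
Let $\psi_{\mathcal C}=\frac18(Q_0\cdot D)^2$ if the cells at $Q_0$ form a comparison in $\mathcal C$, and let it be zero otherwise. Then $0\le\psi_{\mathcal C}\le2$. Put $f_{\mathcal C}(x)=\Av[\psi_{\mathcal C}\mid X_o=x]$, and define $L_{\mathcal C}$ as $L$ was defined, with $\psi=\psi_{\mathcal C}$. Then
\[
\sum_{c\in\mathcal C}\mu_cU_c(\Delta_cD)^2=\hat P_{123}(f_{\mathcal C}+L_{\mathcal C}\one).
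\]
This is within $4\theta\le\eps\sigma^2/10$ of $P_{123}f_{\mathcal C}=\sigma^2\pi(\mathcal C)$. Inserting the $\lambda_c$ shows that $z_{\mathcal C}=\sigma^{-2}\sum_{c\in\mathcal C}\omega_c$ is within $1.2\eps$ of $\pi(\mathcal C)$. The same argument for the class of all comparisons gives $|z_{\rm all}-1|\le1.2\eps$. Since $0\le z_{\mathcal C}\le z_{\rm all}$,
\[
|z_{\mathcal C}/z_{\rm all}-\pi(\mathcal C)|\le|1-z_{\rm all}|+|z_{\mathcal C}-\pi(\mathcal C)|\le3\eps .
\]
This proves \eqref{eq:share}. \qed

\subsection{Proof of Corollary~\ref{cor:causal}}

By linearity, $\E[\hat\tau\mid U]$ is given by \eqref{eq:decomp} applied to the array $\E[Y\mid U]$. Orient an informative comparison so that it has $k_+$ treated cells with a plus sign and $k_-<k_+\le4$ with a minus sign. Let $\bar\tau_+$ and $\bar\tau_-$ be their mean effects. Its estimator, applied to that array, equals
\[
\bar\tau_++\frac{k_-}{k_+-k_-}(\bar\tau_+-\bar\tau_-).
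\]
The second term is absent for valid comparisons and is at most $3\ell$ in absolute value otherwise. Average over comparisons and use \eqref{eq:share}. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Here $\beta=0$. Apply the short case of Lemma~\ref{lem:words} with $\theta=\sigma^2/40$. Outside an event of probability $N^{-4}$, Step 1 above gives \eqref{eq:resid} and \eqref{eq:denom}. The coefficient of $Y(x)$ in $\hat\tau$ is then proportional to $W(x)\tilde D(x)$. We may assume $d<\infty$. Let $J$ attain the minimum defining $d$. A cell in an observed comparison lies in a fully observed $J$-face.

(a) A $J$-face has $2^{|B\cap J|}$ sites of level $B$. Given that $x$ is observed, the expected number of fully observed $J$-faces through $x$ is therefore at most $d$. So the cells that lie in observed comparisons have expected total weight $\sum W(x)$ at most $d$. By Markov's inequality, their weight is below $\sigma^2/50$ except with probability at most $50d/\sigma^2$. On the other hand $\|\tilde D\|\le5$, so by \eqref{eq:denom} the cells with $\tilde D\ne0$ have weight at least $\sigma^2/50$. One of them is observed and lies in no observed comparison.

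(b) Write $p=p_B$. Since $\|MD\|\le4$, at least a fraction $\sigma^2/32$ of the cells have $|MD|\ge\sigma/2$. By \eqref{eq:resid}, $\tilde D\ne0$ at all of them. Let $\mathcal G$ be the nonrandom set of their level-$B$ sites, so that $|\mathcal G|\ge\sigma^2n_B/32$.

As $J\subseteq B$, a $J$-face can be regarded as a set of $2^{|J|}$ sites of level $B$. Call a site \emph{stranded} if it is kept but no $J$-face through it is entirely kept. Let $\Xi$ count the stranded sites in $\mathcal G$. It suffices to bound the probability that $\Xi=0$.

Since $d<d'$, we have $|J|\ge2$. Since $d\le n_j$ for $j\in J$, it follows that $p^{2^{|J|}-1}=d/n_J\le1/2$. Harris's (1960) inequality states that decreasing events of independent Bernoulli variables are positively correlated. So a site is stranded with probability at least $p(1-d/n_J)^{n_J}\ge pe^{-2d}$, and
\[
\E\Xi\ge\sigma^2n_Bp\,e^{-2d}/32 .
\]

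Let $F_v$ count the $J$-faces through $v$ whose other sites are all kept. Switching $v$ from dropped to kept changes $\Xi$ by an amount $\partial_v\Xi$ with $|\partial_v\Xi|\le1+7F_v$. Consider two faces through $v$ whose second indices agree exactly on $A\subseteq J$. There are at most $n_J^2/n_A$ such pairs, and each pair shares $2^{|A|}-1$ sites besides $v$. With $d_\emptyset=1$,
\[
\E F_v^2\le\sum_{A\subseteq J}d_J^2/d_A\le d^2+7d .
\]
The Efron--Stein inequality (Efron and Stein, 1981; Steele, 1986) for independent Bernoulli$(p)$ variables states that $\operatorname{Var}\Xi\le p(1-p)\sum_v\E(\partial_v\Xi)^2$. Thus $\operatorname{Var}\Xi\le Cn_Bp(1+d)^2$, and Chebyshev's inequality gives
\[
\Pr(\Xi=0)\le\frac{C(1+d)^2e^{4d}}{\sigma^4n_Bp}.
\]
Finally, $p\min_{j\in B}n_j=d'\ge1$ implies $n_Bp\ge n_B^{1/2}$, and $e^{4d}\le n_B^{2/5}$ by hypothesis. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

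In both models $\beta=0$, $\nu=1$ and $\log N\le3\log n$. In (a), $d=\min\{np,n^2p^3,n^3p^7\}$. In (b), $d=\min\{np,n^2p^3\}$. If $p\ge Cp^*$ with $C=C(\sigma_0,\eps)$ large, then \eqref{eq:cond} holds for large $n$.

If $p\le p^*/2$, then $d\le\frac18\log n\le\frac1{10}\log n_B$. Theorem~\ref{thm:converse}(b) applies whenever $d'=np$ exceeds a suitable constant multiple of $\log n$, which covers (b). In the remaining range of (a), $p=O(\log n/n)$. The expected number of observed comparisons is then at most $n^6p^8\to0$. With no observed comparison, the regression is undefined or indecomposable. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

(a) An informative comparison contains $(1,1,n)$. If it involves unit $2$, it also contains the missing cell $(2,1,n)$. So no observed $\hat\tau_c$ involves unit $2$. It suffices to show that the residual does not vanish on that unit.

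Deleting a cell is equivalent to adding its indicator as a regressor. Let $\mathbf z_i=\mathbf e_i-\one/n\in\mathbb R^n$. The residual, extended by zero to the missing cells, is therefore
\[
\tilde D=(\mathbf z_1+a\mathbf z_2)\otimes\mathbf z_1\otimes\mathbf z_n+b\,\mathbf z_3\otimes\mathbf z_2\otimes\mathbf z_1
\]
for some real $a,b$. Suppose that it vanishes on unit $2$. For $n\ge3$ the arrays $\mathbf z_1\otimes\mathbf z_n$ and $\mathbf z_2\otimes\mathbf z_1$ are linearly independent, so $b=0$ and $a=1/(n-1)$. Then $\tilde D(3,2,1)=-(1+a)/n^3\ne0$, although that cell is missing. This is a contradiction.

(b) Start with $S=R=4$ and $T=2$. Treat the pairs $(1,1)$, $(2,2)$ and $(4,3)$ in period $2$ only. Give weight $1$ to the pairs on the cycle
\[
(1,1),\ (2,1),\ (2,2),\ (3,2),\ (3,3),\ (4,3),\ (4,4),\ (1,4),
\]
and weight $z$ to the others. The estimator equals that of the weighted regression of $Y_{sr2}-Y_{sr1}$ on $D_{sr2}$ with unit and stratum effects.

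At $z=0$, the only contrast that removes those effects is the alternating sum around the cycle. Its value on the treatment is $1+1-1=1$. So the treated cell $(4,3,2)$ has coefficient $-1$. After one normalization the regression has full column rank at $z=0$. The coefficient is therefore continuous in $z$ and remains negative for some $z>0$.

Now replace every unit and every stratum by any common number of copies. This changes neither $\sigma$ nor the sign of the coefficient. If two treated cells of a comparison share a unit, its two strata are copies of one another, and it is uninformative. The same holds with units and strata exchanged. Hence the treated cells of an informative comparison all have the same sign. Every $\hat\tau_c$ then has nonnegative coefficients on treated cells, and so does every convex average of them. \qed

\subsection{Proof of Proposition~\ref{prop:gravity}}

Let $\mathbf h_t$ be the vector of membership indicators in year $t$, minus $m_t$. Demeaning $D_{\cdot\cdot t}$ over exporters and importers gives $\mathbf h_t\otimes\mathbf h_t$. For $t\le t'$, the average of the product of $\mathbf h_t$ and $\mathbf h_{t'}$ is $m_t(1-m_{t'})$. Writing the variance over time as a sum over pairs of years,
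\[
T^2\sigma^2=\sum_{t<t'}\bigl[m_t^2(1-m_t)^2+m_{t'}^2(1-m_{t'})^2-2m_t^2(1-m_{t'})^2\bigr]=\Omega_{\rm val}+\Omega_{\rm inv}.
\]
A comparison on years $t<t'$ is valid exactly when one pair $(s,r)$ is treated in $t'$ but not in $t$, and the other exporter and the other importer are both non-members in $t'$. The complete panel has $n^4(m_{t'}^2-m_t^2)(1-m_{t'})^2$ such comparisons. Each has $|\Delta_cD|=1$ and $\mu_c=1/(n^4T^2)$. The valid share is therefore $\Omega_{\rm val}/(\Omega_{\rm val}+\Omega_{\rm inv})$. An observed comparison contains no cell with $s=r$, so it involves four distinct countries. Theorem~\ref{thm:main}, applied to the class of invalid comparisons, completes the proof. \qed

\end{document}
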